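# SEMIPARAMETRIC REGRESSION WITHOUT COMPLETE CASES: A FINITE REPRESENTATION THEOREM FOR ANALYTIC INDEX MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The efficiency theory of Robins, Rotnitzky and Zhao (1994) requires complete cases. We develop a counterpart for designs that have none. The conditional mean of a vector outcome is an analytic function of several linear indices, and the covariates have a density bounded above and below on a box. Data are missing at random with known pattern probabilities bounded below, and the covariates missing from each record can move the indices in every direction. Under density and moment conditions, all estimating functions are generated, up to augmentation terms, by finitely many conditional moment restrictions with exponential polynomial weights. At almost every parameter value, these restrictions give the exact identified set near the truth. If the information is also nonsingular, a one-step estimator based on a small enough parameter neighborhood is efficient, without smoothness of the nuisance parameters. For generalized linear models, no parameter value with nonzero slopes is exceptional, and a combinatorial criterion decides whether any informative restriction exists. For the probit link none does.

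*Key words and phrases:* Conditional moment restriction, efficient score, exponential polynomial, identification, missing at random, split questionnaire, surrogate outcome, tangent space.

## 1. Introduction

Robins, Rotnitzky and Zhao (1994) (hereafter RRZ) characterized the estimating functions of a semiparametric model with data missing at random (MAR). Each is a full data estimating function, weighted by the inverse probability of a complete record, plus an augmentation term. Yu and Nan (2006) recast this theory in terms of score operators and applied it to conditional mean regression with a surrogate outcome. Both assume that the probability of a complete record is bounded away from zero. That probability is zero in split questionnaires (Raghunathan and Grizzle (1995)) and in many merged studies. Most full data estimating functions then have no observed data counterpart. One would like to know which of them survive, whether the survivors exhaust what the data say, and whether they yield an efficient estimator.

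Earlier work gives partial answers. Berrett (2024) and Xu, Testa, Lei and Roeder (2025) study efficiency under nonmonotone patterns when complete cases are available. Hristache and Patilea (2017) use inverse probability weighting to rewrite missing data models as conditional moment models. Graham, Carone and Rotnitzky (2024) give general tools for characterizing influence functions in data fusion. Evans, Sun, Robins and Tchetgen Tchetgen (2018) treat regression with separately observed outcome and covariates, and Kundu, Tang and Chatterjee (2019) combine reduced models using a reference sample of all covariates. Linear regression needs only pairwise moments (Loh and Wainwright (2012)). Choudhury, Verchand, Samworth and Pananjady (2026) construct an unbiased monotone estimating equation for logistic regression with independently missing covariates. We know of no published description of all estimating functions for a general nonlinear regression whose covariates are never observed together.

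The purpose of this article is to give such a description for analytic index models. Under the conditions of Section 2, a finite list of conditional moment restrictions generates all estimating functions. The list depends on the model, the patterns and the covariate box, but not on the nuisance parameters. At almost every parameter value, it also determines the local identified set and, when the information is nonsingular, an efficient estimator. One consequence is a sharp contrast between the logit and probit links. This recalls the fixed effects results of Chamberlain (2010) and Davezies, D'Haultfœuille and Mugnier (2020), which concern a different model.

Section 2 introduces the model. Section 3 gives three theorems, on estimating functions, identification and estimation, along with the ideas behind them. In Section 4 we apply them to generalized linear models. The longer proofs are in the Appendix.

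## 2. Missing Data Models

### 2.1. A general model

Let $X=(S,Y,Z)$ be the full data, with law $Q$. The surrogate vector $S$ is always observed, and may be omitted. The outcome $Y\in\mathbb R^K$ is observed or missing as a whole. The covariate vector $Z$ lies in a compact box $\mathcal Z=\mathcal Z_1\times\cdots\times\mathcal Z_m$ with nonempty interior. The model is

$$E(Y\mid Z)=g_\theta(Z)\equiv g(t_\theta(Z);\theta),\qquad t_\theta(z)=b_\theta+B_\theta z\in\mathbb R^d. \tag{2.1}$$

Here $\theta$ ranges over an open set $\Theta\subset\mathbb R^p$, and $b_\theta$ and $B_\theta$ are real analytic in $\theta$. The known function $g$ is real analytic on $\mathcal T\times\Theta$, where $\mathcal T$ is open and convex and contains every $t_\theta(\mathcal Z)$. All other features of $Q$ form the nuisance parameter $\eta$. Write $\epsilon=Y-g_\theta(Z)$ and $\dot g=\partial g_\theta/\partial\theta^T$.

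We observe $n$ i.i.d. copies of $(R,X_{(R)})$, with law $P$. The pattern $R$ takes values in a set $\mathcal R$, and

$$P(R=r\mid X)=\pi_r(X_{(r)})\ge\sigma>0,\qquad r\in\mathcal R, \tag{2.2}$$

with known functions $\pi_r$. Let $a(r)\subset\{1,\dots,m\}$ index the covariates observed in pattern $r$, and let $\mathcal R_Y$ be the set of patterns that contain $Y$. In place of the existence of complete cases, we assume that at the true $\theta$,

$$\text{for every } r\in\mathcal R,\ \text{the columns of } B_\theta \text{ outside } a(r) \text{ span } \mathbb R^d. \tag{2.3}$$

For one index, (2.3) says that each record misses some covariate with a nonzero slope. For a generic $B_\theta$, it says that each record misses at least $d$ covariates. We also assume the following condition throughout.

**(C1)** The law $Q$ has a density $q$ with respect to a product $\mu_S\times\mu_Y\times\mu_Z$ of probability measures, where $\mu_Z$ is uniform and $\mu_Y$ is not concentrated on an affine hyperplane. On bounded sets, $q$ is bounded away from zero and infinity, and the density of $(S,Z)$ is bounded. The density $q_Z$ of $Z$ and $E(|Y|^4\mid Z)$ are bounded.

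### 2.2. Examples

A generalized linear model has $K=d=1$, $t_\theta(z)=\theta_0+\sum_j\theta_jz_j$, and a fixed inverse link $g$. Taking $Y$ to be a vector of category indicators gives ordinal regression with unknown cutpoints, or multinomial regression with several indices. Model (2.1) also covers joint mean and variance models, zero-inflated means, parametric families of links, and networks with $d$ analytic hidden units.

## 3. Main Results

We use the score projection method of Bickel, Klaassen, Ritov and Wellner (1993), in the notation of Yu and Nan (2006). Let $\mathbf Ab=E(b\mid R,X_{(R)})$ and $\mathbf A^T\psi=E(\psi\mid X)$, and let $\mathcal N(\mathbf A^T)$ be the null space of $\mathbf A^T$ in $L_2^0(P)$. The tangent space $\dot{\mathcal Q}_\eta$ is the closed span of the scores of submodels along which $\theta$ is fixed and $E|Y|^2$ is bounded. Let $\dot{\mathcal P}_\eta$ be the closure of $\mathbf A\dot{\mathcal Q}_\eta$. The estimating functions are the elements of $\dot{\mathcal P}_\eta^\perp$. The efficient score is $l_\theta^*$, and $I_\theta=E(l_\theta^*l_\theta^{*T})$.

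An *array* $f$ consists of a scalar function $f_{r0}$ and an $\mathbb R^K$-valued function $f_r$ of $z_{a(r)}$ for each pattern $r$, with $f_r=0$ for $r\notin\mathcal R_Y$. Put

$$h_f=\sum_rf_r,\qquad L_\theta f=\sum_rf_{r0}+g_\theta^Th_f,\qquad \mathbf U(f)=\sum_r\frac{I(R=r)}{\pi_r}\,(f_{r0}+f_r^TY).$$

Then

$$\mathbf A^T\mathbf U(f)=L_\theta f+h_f^T\epsilon, \tag{3.1}$$

so $\mathbf U(f)$ is unbiased when $L_\theta f=0$. An *exponential polynomial* is a finite sum of terms $w(z)\exp(\lambda^Tz)$, with complex $\lambda$ and complex polynomials $w$.

**Definition 3.1.** A *generator* at $\theta$ is a pair $(c,e)$. Here $c\subset\{1,\dots,m\}$, and $e$ is an array of real-valued exponential polynomials such that $L_\theta e=0$ and the components for pattern $r$ vanish unless $c\subset a(r)$. Its *weight* is $h_e$.

If $(c,e)$ is a generator, then $\phi(z_c)e$ is an array annihilated by $L_\theta$, for every function $\phi$. The key fact is that finitely many generators give all solutions, and do so stably. Let $\|\cdot\|_\rho$ be the $L_\rho(\mu_Z)$ norm.

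**Lemma 3.1.** *Under (2.3) there are finitely many generators $(c_i,e_i)$ and a constant $C$ with the following property. For $\rho=1,2$ and every array $f$ in $L_\rho$, there are functions $\phi_i(z_{c_i})$ such that*

$$\sum_i\|\phi_i\|_\rho\le C\|f\|_\rho,\qquad \Big\|f-\sum_i\phi_ie_i\Big\|_\rho\le C\|L_\theta f\|_\rho .$$

We call this a *generating list* and denote its weights by $h_i$.

The idea is as follows. Subtracting from $f$ its local averages in $z_j$ removes every pattern that misses $Z_j$. This operation almost commutes with multiplication by $g_\theta$, so the remainder almost solves a smaller problem with $z_j$ frozen. After this is done for every $j$, only a finite dimensional piece is left. The equation is also invariant under translations that keep the indices fixed. By (2.3), these translations can move the observed covariates of any one pattern arbitrarily. This turns the equation into a differential system with constant coefficients, which is where exponential polynomials enter.

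### 3.1. All estimating functions

**Theorem 3.1.** *Assume (2.1)–(2.3) and (C1), and take a generating list. Then*

$$\dot{\mathcal P}_\eta^\perp=\Big\{\sum_i\mathbf U(\phi_ie_i)+\psi_0:\ \phi_i(z_{c_i})\in L_2(\mu_Z),\ \psi_0\in\mathcal N(\mathbf A^T)\Big\}. \tag{3.2}$$

*The space $\mathcal N(\mathbf A^T)$ is the closed span of the functions*

$$\Big\{\frac{I(R=r)}{\pi_r}-\frac{I(R=r')}{\pi_{r'}}\Big\}\phi, \tag{3.3}$$

*where $\phi\in L_2(Q)$ depends only on variables observed in both $r$ and $r'$. The efficient score is the unique vector with components in (3.2) that is orthogonal to $\mathcal N(\mathbf A^T)$ and satisfies*

$$E\{\mathbf U(\phi e_i)\,l_\theta^{*T}\}=E\{\phi(Z_{c_i})h_i^T\dot g\}\quad\text{for all } i \text{ and } \phi. \tag{3.4}$$

*In particular, $I_\theta\delta=0$ if and only if $E(h_i^T\dot g\,\delta\mid Z_{c_i})=0$ for all $i$.*

Equation (3.2) is the counterpart of Proposition 5.1 of Yu and Nan (2006). With complete cases, the weight multiplying $\epsilon$ is an arbitrary function of $Z$. Without them, it must have the form $\sum_i\phi_i(Z_{c_i})h_i(Z)$.

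For an example, take logistic regression and two patterns $r,r'\in\mathcal R_Y$ that together contain all the covariates. The function

$$Y\exp\Big(-\sum_{j\notin a(r')}\theta_jZ_j\Big)-(1-Y)\exp\Big(\theta_0+\sum_{j\in a(r')}\theta_jZ_j\Big)$$

has mean zero given $Z$. Its first term is observed in $r$ and its second in $r'$. It therefore defines a generator with $c=a(r)\cap a(r')$.

### 3.2. Identification

We next let the parameter vary. Call $\theta$ *regular* if (2.3) holds and some generating list at $\theta$ extends to generators $(c_i,e_{i,\vartheta})$ whose exponents and coefficients are analytic in $\vartheta$ near $\theta$.

**Lemma 3.2.** *The regular values form an open set that contains Lebesgue almost every $\theta$ satisfying (2.3). Near a regular value, the extended list remains a generating list, with a common constant. In a generalized linear model, every $\theta$ with nonzero slopes that satisfies (2.3) is regular.*

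**Theorem 3.2.** *Assume (2.1)–(2.3) and (C1), and let $\theta$ be regular. For all $\vartheta$ in a neighborhood of $\theta$, the following are equivalent.*

1. *Some full data law $Q'$ satisfies (2.1) at $\vartheta$ and induces the same observed data law as $Q$.*
2. *For every $i$,*

$$E_Q\big[h_{i,\vartheta}(Z)^T\{Y-g_\vartheta(Z)\}\mid Z_{c_i}\big]=0. \tag{3.5}$$

*When they hold, $Q'$ can be chosen with a density satisfying $|q'/q-1|\le C|\vartheta-\theta|$.*

Thus the finitely many restrictions (3.5) are, locally, everything that the data say about the parameter.

**Corollary 3.1.** *Assume (2.1)–(2.3) and (C1). Suppose all weights $h_i$ vanish. This holds in particular if there is no nonzero vector $u(t)$ of exponential polynomials for which $u(t)^Tg(t;\theta)$ is an exponential polynomial. Then:*

1. *$I_\theta=0$, and every $\vartheta$ near $\theta$ is compatible with the observed data law.*
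2. *Consider any MAR mechanism that also allows patterns outside $\mathcal R$, such as complete records, with total probability $\sigma_n$. There is a constant $c_0>0$ such that any estimator of any coordinate of $\theta$ errs by at least $c_0\min\{1,(n\sigma_n)^{-1/2}\}$, with probability at least $1/4$, under some law in the model.*

**Proof.** Suppose $h_i(z^0)\ne0$, and let $M$ be a right inverse of $B_\theta$. Restrict the analytic identity $L_\theta e_i=0$ to the plane $z^0+M\{t-t_\theta(z^0)\}$. This gives a vector $u$ of the excluded kind.

If all weights vanish, then $L_\vartheta e_i=0$ for every $\vartheta$. So $\theta$ is regular and (3.5) is vacuous, and assertion 1 follows from the two theorems. The laws $Q$ and $Q'$ of Theorem 3.2 have the same marginals on all patterns in $\mathcal R$. Under the enlarged mechanism, the chi-squared divergence between their observed data laws is therefore at most $C^2\sigma_n|\vartheta-\theta|^2$. Le Cam's two-point bound gives assertion 2. ∎

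For $K=1$, information therefore requires $g(\cdot\,;\theta)$ to be a quotient of exponential polynomials. Otherwise, no number of incomplete records improves on the rate set by the number of complete cases.

### 3.3. Estimation

We need two more conditions.

**(C2)** The true $\theta$ is interior to a known compact set $\Theta_0$. The generators $e_{i,\vartheta}$ are analytic on a neighborhood of $\Theta_0$, and they form a generating list at $\theta$.

**(C3)** The matrix $I_\theta$ is nonsingular, and $\theta$ is the only solution of (3.5) in $\Theta_0$.

If $\theta$ is regular and $I_\theta$ is nonsingular, both conditions hold for every sufficiently small ball around $\theta$. Section 4.2 gives a case in which $\Theta_0$ need not be small.

List the functions $\mathbf U(\phi e_{i,\vartheta})$ and (3.3) in a sequence $\Psi_\vartheta$, letting $\phi$ run over indicators of rectangles with rational endpoints. Rescale the terms so that $\Psi_\vartheta$ and its first two derivatives in $\vartheta$ have $\ell_2$ norm at most $1+|Y|$ near $\Theta_0$. Let $\mathbb P_n$ be the empirical measure. The estimator is a regularized moment estimator of the type introduced by Carrasco and Florens (2000).

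*Step 1:* Let $\tilde\theta$ minimize $\|\mathbb P_n\Psi_\vartheta\|$ over $\Theta_0$.

*Step 2:* Put $\hat\Sigma=\mathbb P_n\Psi_{\tilde\theta}\Psi_{\tilde\theta}^T$, $\hat\Gamma=-\mathbb P_n\dot\Psi_{\tilde\theta}$ and $\hat W=(\hat\Sigma+n^{-1/5})^{-1}\hat\Gamma$.

*Step 3:* Put $\hat\theta=\tilde\theta+(\hat W^T\hat\Gamma)^{-1}\hat W^T\mathbb P_n\Psi_{\tilde\theta}$.

**Theorem 3.3.** *Under (2.1)–(2.3) and (C1)–(C3),*

$$\hat\theta-\theta=I_\theta^{-1}\mathbb P_nl_\theta^*+o_p(n^{-1/2}),\qquad \hat W^T\hat\Gamma\to_pI_\theta .$$

*Hence $\hat\theta$ is regular and semiparametrically efficient.*

No smoothness of $q$ is used.

## 4. Generalized Linear Models

Let $K=d=1$, let $g$ be fixed with $g'>0$, and let all slopes be nonzero. Assume (2.2), (C1), and that no pattern contains all the covariates. Let $H=\{h_f:f\in L_2,\ L_\theta f=0\}$ be the space of surviving weights, and let $\nu=\dim H$.

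### 4.1. The rank of the information

Let $\mathcal A$ be the family of covariate sets that are observed together with $Y$ in some pattern. Let $\mathcal B$ be the family of covariate sets that are observed together in some pattern. Both families are closed under taking subsets.

For an exponential polynomial $u(t)=\sum_\omega w_\omega(t)\exp(\omega t)$, put $o_\omega(u)=1+\deg w_\omega$, with $o_\omega(u)=0$ if $w_\omega=0$. An *admissible labelling* consists of a representation $g=u_1/u_0$ by exponential polynomials and disjoint sets $\Lambda_\omega\subset\{1,\dots,m\}$, one for each exponent that occurs, such that

$$|c\cap\Lambda_\omega|\ge o_\omega(u_0)\ \text{ for all } c\notin\mathcal A,\qquad |c\cap\Lambda_\omega|\ge o_\omega(u_1)\ \text{ for all } c\notin\mathcal B. \tag{4.1}$$

**Theorem 4.1.** *Under the assumptions of this section:*

1. *$\nu>0$ if and only if an admissible labelling exists. Moreover, $\nu=\infty$ if and only if some admissible labelling leaves a covariate unlabelled.*
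2. *Fix the law of $(S,Y)$ given $Z$, and give the densities $q_Z$ that are bounded above and below the supremum norm. For an open dense set of them, $I_\theta$ has rank $\min(\nu,m+1)$, and the identified set near $\theta$ is a manifold of dimension $\max(m+1-\nu,0)$.*

**Proof.** Put $x_j=\theta_jz_j+\theta_0/m$, so that $t=\sum_jx_j$, and write $\partial_c=\prod_{j\in c}\partial/\partial x_j$. A smooth $h$ is in $H$ if and only if

$$\partial_ch=0\quad(c\notin\mathcal A),\qquad \partial_c(gh)=0\quad(c\notin\mathcal B). \tag{4.2}$$

We also have

$$\partial_c\{\exp(-\lambda^Tx)u(t)\}=\exp(-\lambda^Tx)\prod_{j\in c}\Big(\frac d{dt}-\lambda_j\Big)u(t). \tag{4.3}$$

Given an admissible labelling, set $\lambda_j=\omega$ for $j\in\Lambda_\omega$. By (4.1) and (4.3), the real and imaginary parts of $\exp(-\lambda^Tx)u_0(t)$ satisfy (4.2). For an unlabelled $j$, the value $\lambda_j$ is arbitrary, which gives $\nu=\infty$.

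Conversely, if $\nu>0$, Lemma 3.1 gives a weight $h_i\ne0$. Both $h_i$ and $gh_i$ are exponential polynomials. If $\nu=\infty$, we can take $c_i$ to contain some $j$, and then $h_i$ satisfies (4.2) with $\partial_{c\setminus\{j\}}$ in place of $\partial_c$.

The operators $\partial/\partial x_l-\partial/\partial x_1$ commute with one another, with $\partial_c$, and with multiplication by $g(t)$. They generate from $h_i$ a finite dimensional complex space of solutions, which contains a common eigenvector. That eigenvector has the form $\exp(-\lambda^Tx)u_0(t)$, where $u_0$ and $u_1=gu_0$ are exponential polynomials. By (4.3), the sets $\Lambda_\omega=\{l:\lambda_l=\omega\}$ satisfy (4.1). When $\nu=\infty$ they still do so after $j$ is deleted. This proves assertion 1.

For assertion 2, Theorem 3.1 shows that the rank is at most $s=\min(\nu,m+1)$. Take $s$ linearly independent analytic elements of $H$. Form the $s\times s$ matrix of their inner products in $L_2(Q)$ with the first $s$ coordinates of $g'(t)(1,Z^T)$.

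Its determinant is continuous in $q_Z$ and is a polynomial along line segments. It is nonzero when $q_Z$ concentrates near $s$ points in general position. It is therefore nonzero on an open dense set, and there the rank is $s$.

If $\nu\le m$, then (3.5) reduces to $\nu$ unconditional equations whose Jacobian has full rank. Theorem 3.2 and the implicit function theorem give the manifold. If $\nu\ge m+1$, the same argument shows that $\theta$ is isolated. ∎

A quotient of exponential polynomials extends to a meromorphic function of order at most one. The normal distribution function is entire of order two, the inverse complementary log-log link is entire of infinite order, and the arctangent has branch points. So $\nu=0$ for the probit, complementary log-log and Cauchit links, under every design considered in this section.

### 4.2. Balanced designs

Suppose each record contains $Y$ and misses exactly $k\ge1$ covariates, with all such patterns occurring. Put $n_\omega=\max\{o_\omega(u_0),o_\omega(u_1)\}$. Then (4.1) becomes $|\Lambda_\omega|\ge k-1+n_\omega$. Define

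$$\tau=\min\sum_\omega(k-1+n_\omega),$$

where the minimum is over all representations of $g$, and $\tau=\infty$ if there is none. Theorem 4.1 gives

$$\nu=0\ \text{ if } m<\tau,\qquad 0<\nu<\infty\ \text{ if } m=\tau,\qquad \nu=\infty\ \text{ if } m>\tau .$$

For the identity link, $\tau=k+1$. For the log and logit links, $\tau=2k$, since a function that is not rational needs at least two exponents.

One more covariate per record can give global identification. Suppose a representation has real exponents and coefficients, $u_0>0$, and $m\ge\sum_\omega(k+n_\omega)$. Choose $|\Lambda_\omega|\ge k+n_\omega$ and a real $\lambda$. By (4.3) and Leibniz's rule, all coordinates of $h_\vartheta=(1,z^T)^T\exp(-\lambda^Tx)u_0(t)$ satisfy (4.2), where $x$ and $t$ are computed at $\vartheta$. For $\vartheta\ne\theta$,

$$(\theta-\vartheta)^TE\{h_\vartheta(Y-g_\vartheta)\}=E\big[\exp(-\lambda^Tx)u_0(t_\vartheta)(t_\theta-t_\vartheta)\{g(t_\theta)-g(t_\vartheta)\}\big]>0,$$

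and $E(h_\theta\dot g)$ is positive definite. A monotonicity argument of this type is used for logistic regression by Choudhury et al. (2026).

By Lemma 3.2 and compactness, a single list, written in the coordinates $x$, generates throughout any compact $\Theta_0$ with nonzero slopes. Hence (C2) and (C3) hold for every $Q$ satisfying (C1) whose parameter is interior to $\Theta_0$.

## 5. Concluding Remarks

Our results have several limitations.

- Lemma 3.1 proves that a finite list exists, but it does not bound the length of the list or give an algorithm for finding it.
- Theorem 3.2 is local and does not measure the identified set, which may be small.
- With several indices, we do not cover designs that violate (2.3).
- Discrete covariates are not covered.
- The estimator uses the known $\pi_r$. The information bound is unchanged when they are unknown, because their scores lie in $\mathcal N(\mathbf A^T)$.

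The weights $h_i$ do not involve $S$. An always observed surrogate can therefore improve efficiency through (3.3), but under (C1) it cannot change the null space of $I_\theta$ or the local identified set at a regular $\theta$.

## Appendix. Proofs

Constants $C$ may change from line to line.

### A.1. Exact pairs

Let $G$ and $L$ be bounded operators between Banach spaces, with $LG=0$. Call the pair *exact* with constant $C$ if, for every $f$, there is a $\phi$ with $\|\phi\|\le C\|f\|$ and $\|f-G\phi\|\le C\|Lf\|$. We use the following standard iteration.

**Lemma A.1.** *If these inequalities hold with $\|f\|/2$ added to the right side of the second, then the pair is exact with constant $4C$. In particular, exactness persists, with a common constant, under small perturbations of $G$ and $L$ that preserve $LG=0$.*

**Proof.** Put $f_0=f$ and $f_{k+1}=f_k-G\phi_k$, where $\phi_k$ is supplied by the hypothesis for $f_k$. Then $Lf_k=Lf$. As long as $\|f_k\|>4C\|Lf\|$, we have $\|f_{k+1}\|\le\frac34\|f_k\|$. Stop when this condition fails, and sum the $\phi_k$. If it never fails, then $f_k\to0$ and the series converges. ∎

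### A.2. Proof of Lemma 3.1

We treat the more general operator

$$Lf=\sum_\alpha\gamma_\alpha(b+Bz)f_\alpha(z_{a_\alpha}).$$

Here $\alpha$ runs over a finite set, each $\gamma_\alpha$ is analytic on $\mathcal T$, and the columns of $B$ outside each $a_\alpha$ span $\mathbb R^d$. Generators are defined as before. By analyticity, a generator solves $Le=0$ wherever $b+Bz\in\mathcal T$.

Fix $\rho$; at the end we take the union of the lists for $\rho=1$ and $\rho=2$. Let $F$ be the space of arrays in $L_\rho$, and let $N=\ker L$. For a given list, put $G\phi=\sum_i\phi_ie_i$. We seek a list for which $(G,L)$ is exact.

We use induction on $\max_\alpha|a_\alpha|$, for all dimensions and all boxes at once. If every $a_\alpha$ is empty, then $F$ is a finite dimensional space of constants and the result is clear.

**Step 1: Freezing one covariate.** Let $F_j$ consist of the arrays with $f_\alpha=0$ whenever $j\notin a_\alpha$. We claim that finitely many generators with $j\in c$ form an exact pair with the restriction of $L$ to $F_j$. We may assume $F_j\ne\{0\}$.

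Freezing $z_j=s$ gives an operator $L_s$ in the variables $z_{-j}$, to which the induction hypothesis applies. Take a generating list at $s=s_0$. The other columns of $B$ span $\mathbb R^d$, so $B_{-j}v=B_j$ for some $v$. For each $(c,e)$ in the list, put

$$\tilde e(s,z_{-j})=e\{z_{-j}+(s-s_0)v\}.$$

Then $(c\cup\{j\},\tilde e)$ is a generator for $L$. The resulting operators $G_s$ and $L_s$ are norm continuous in $s$, and $L_sG_s=0$.

Restrict $z_j$ to a short interval around $s_0$. Approximate $f\in F_j$ by a step function of $z_j$, and apply exactness at $s_0$ on each step. If the interval is short enough, this gives

$$\|\phi\|\le C\|f\|,\qquad \|f-G\phi\|\le C\|Lf\|+\|f\|/2 .$$

Lemma A.1 gives exactness over that interval. Finitely many such intervals cover $\mathcal Z_j$. Since $j\in c$ for each generator, we can extend each $\phi_i$ by zero and combine the pieces. This proves the claim.

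Let $G_1$ collect these generators for all $j$, and let $N_1$ be its range. Then $N_1$ contains $N\cap F_j$ for every $j$.

**Step 2: $L$ has closed range, and $N_1$ is closed with finite codimension in $N$.** Let $\Pi_j$ average over the cells of a partition of $\mathcal Z_j$ with mesh at most $\delta$. It is a contraction, and it fixes functions that do not involve $z_j$. Since the coefficients of $L$ are Lipschitz, $\|L\Pi_j-\Pi_jL\|\le C\delta$.

The operator $\Pi=\Pi_m\cdots\Pi_1$ has finite rank, and

$$f-\Pi f=\sum_jf^{(j)},\qquad f^{(j)}=(1-\Pi_j)\Pi_{j-1}\cdots\Pi_1f\in F_j .$$

We have $\|f^{(j)}\|\le2\|f\|$ and $\|Lf^{(j)}\|\le2\|Lf\|+C\delta\|f\|$. By Step 1 there is a $\phi$ with

$$\|\phi\|\le C\|f\|,\qquad \|f-\Pi f-G_1\phi\|\le C\|Lf\|+C\delta\|f\|, \tag{A.1}$$

where $C$ does not depend on $\delta$.

Suppose $\mathrm{dist}(f_k,N)=1$, $\|f_k\|\le2$ and $Lf_k\to0$. Since (A.1) holds for every $\delta$, the sequence is totally bounded in $F/N$. A limit point has norm one in $F/N$ and is annihilated by $L$, which is impossible. Hence

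$$\mathrm{dist}(f,N)\le C\|Lf\|\quad\text{for all } f\in F. \tag{A.2}$$

Now let $f$ lie in the unit ball of $N$. Then $\|L\Pi f\|\le C\delta$, so $\Pi f$ is within $C\delta$ of $N$. The set of all such $\Pi f$ is totally bounded. Hence each is within $C\delta$ of a member of a fixed finite subset of $N$, whose span we call $N_0$.

Fix $\delta$ small. By (A.1), $f$ is within $1/2$ of $G_1\phi+f^0$, where $f^0\in N_0$ and the norms of $\phi$ and $f^0$ are bounded uniformly in $f$. Iteration gives $N=N_1+N_0$. The range of a bounded operator is closed if it has finite codimension in a Banach space, so $N_1$ is closed.

**Step 3: Local approximation.** We use the following theorem of Malgrange and Ehrenpreis (see Hörmander (1973), Section 7.6).

*On an open convex set, every smooth solution of a homogeneous linear differential system with constant coefficients is a limit, uniformly on compact sets, of exponential polynomial solutions of that system.*

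The system may have infinitely many equations, because the Hilbert basis theorem reduces it to a finite one.

Move the center of $\mathcal Z$ to the origin. We claim that there is a box $\mathcal Z'$ around the origin on which every $f\in N$ is an $L_\rho$ limit of exponential polynomial solutions of $Lf=0$.

Let $\mathcal K=\ker B$. Choose a right inverse $M$ of $B$. For each $\alpha$, choose also a right inverse $M_\alpha$ whose range lies in the coordinates outside $a_\alpha$. The point $z-M_\alpha Bz$ is in $\mathcal K$ and has the same $a_\alpha$-coordinates as $z$. Thus $\mathcal K$ projects onto the $a_\alpha$-coordinates.

Averaging translates of $f$ against a smooth kernel on $\mathcal K$ preserves the equation. By the last remark, it also makes every $f_\alpha$ smooth. So we may assume that $f$ is a smooth solution on the concentric box of half the size.

Let $u_\alpha$ be the restriction of $f_\alpha$ to $\mathcal K$. Then $f_\alpha(z)=u_\alpha(z-M_\alpha Bz)$ near the origin. Writing $z=y+M\zeta$ with $y\in\mathcal K$, the equation becomes

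$$\sum_\alpha\gamma_\alpha(b+\zeta)\,u_\alpha\{y+(M-M_\alpha)\zeta\}=0. \tag{A.3}$$

The $\zeta$-derivatives of (A.3) at $\zeta=0$, of all orders, form a system with constant coefficients for $u$ on a fixed ball in $\mathcal K$. Add the equations stating that $u_\alpha$ is constant along those vectors of $\mathcal K$ whose $a_\alpha$-coordinates vanish. Approximate $u$ by real exponential polynomial solutions $\tilde u$ of this system.

Put $\tilde f_\alpha(z)=\tilde u_\alpha(z-M_\alpha Bz)$. The added equations show that $\tilde f_\alpha$ depends only on $z_{a_\alpha}$. The function $L\tilde f$ is analytic, and all its $\zeta$-derivatives vanish on $\mathcal K$. Hence $L\tilde f=0$. Finally, $\tilde f\to f$ uniformly on a sufficiently small fixed box $\mathcal Z'$. This proves the claim.

**Step 4: Extension to the whole box.** Call an array *generated* if it is a finite sum of terms $\phi(z_c)e$, where $(c,e)$ is any generator and $\phi\in L_\rho$. A generated array on a subbox extends to a generated array on $\mathcal Z$, by extending each $\phi$ by zero.

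Apply Step 2 on $\mathcal Z'$. The generated arrays there contain a closed subspace of finite codimension in the solution space, so they form a closed subspace. By Step 3, every $f\in N$ is therefore generated on $\mathcal Z'$. After subtracting a generated array, we may assume that $f$ vanishes on $\mathcal Z'$.

Put $\mathcal Z^{(j)}=\mathcal Z_1\times\cdots\times\mathcal Z_j\times\mathcal Z'_{j+1}\times\cdots\times\mathcal Z'_m$, and suppose that $f$ vanishes on $\mathcal Z^{(j-1)}$. The components with $j\notin a_\alpha$ then vanish on $\mathcal Z^{(j)}$ as well. By Step 1 on that box, $f$ is generated there. We subtract again and continue to $j=m$. This shows that every $f\in N$ is generated on $\mathcal Z$.

Terms with $c\ne\emptyset$ lie in $N_1$. Since $N_1$ has finite codimension, adding finitely many generators with $c=\emptyset$ to $G_1$ gives a map $G$ onto $N$. The open mapping theorem and (A.2) now show that $(G,L)$ is exact. ∎

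### A.3. Proof of Lemma 3.2

The assertion about nearby generating lists follows from Lemma A.1, and it implies that the regular set is open.

Fix $c$, the number of exponents and a bound on the degrees. An array $e_w$ of this format is the real part of an exponential polynomial array described by a finite dimensional real vector $w$. The pairs $(\vartheta,w)$ that give generators form the zero set of the analytic function $\|L_\vartheta e_w\|_2^2$. This set is a countable union of analytic submanifolds (Łojasiewicz (1965)).

Project each submanifold to $\Theta$. There are countably many formats, so by Sard's theorem the critical values of all these projections form a null set. If $\theta$ is outside this set, the implicit function theorem continues every generator at $\theta$ analytically.

In a generalized linear model with nonzero slopes, a generator can be written in the coordinates $x_j=\theta_jz_j+\theta_0/m$. It then solves an equation that does not involve $\theta$. Substituting $\vartheta_jz_j+\vartheta_0/m$ for $x_j$ gives the continuation. ∎

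### A.4. Proof of Theorem 3.1

The functions $1,y_1,\dots,y_K$ are linearly independent in $L_2(\mu_Y)$ on some ball. Multiply their dual basis by a normalized indicator of a ball in $s$. This gives bounded functions $\kappa_0(s,y)\in\mathbb R$ and $\kappa(s,y)\in\mathbb R^K$ with bounded support, such that

$$\int\kappa_0=1,\quad \int y\kappa_0=0,\quad \int y\kappa^T=\mathrm{Id},\quad \int\kappa\,d\mu_Y=0. \tag{A.4}$$

The first three integrals are with respect to $\mu_S\times\mu_Y$. The function $\tilde\kappa=\kappa q_Z/q$ is bounded, with $E(\tilde\kappa\mid Z)=0$ and $E(\epsilon\tilde\kappa^T\mid Z)=\mathrm{Id}$.

We first verify the familiar identity $\dot{\mathcal Q}_\eta^\perp=\{h(Z)^T\epsilon:h\in L_2\}$ (Chamberlain (1987); RRZ). Differentiating the model restriction gives the inclusion $\supset$. For the converse, let $\xi$ be bounded. Then

$$\xi'=\xi-E\xi-\tilde\kappa^TE(\xi\epsilon\mid Z)$$

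is the score of the submodel $q(1+\delta\xi')$. If $b\in L_2^0(Q)$ is orthogonal to all such scores, then $E[\xi\{b-E(b\tilde\kappa\mid Z)^T\epsilon\}]=0$ for all bounded $\xi$. This proves the identity.

It follows that $\psi\in\dot{\mathcal P}_\eta^\perp$ if and only if $\mathbf A^T\psi=h^T\epsilon$ for some $h$. By (3.1), the right side of (3.2) is contained in the left.

Conversely, write $\psi=\sum_rI(R=r)\varphi_r/\pi_r$, so that $\sum_r\varphi_r=h^T\epsilon$. Integrating over $(s,y)$, put $f_{r0}=\int\varphi_r\kappa_0$ and $f_r=\int\varphi_r\kappa$. By (C1) and (A.4), this is an array in $L_2$ with $h_f=h$ and $L_\theta f=0$. Hence $\psi-\mathbf U(f)\in\mathcal N(\mathbf A^T)$, and Lemma 3.1 gives (3.2).

Next let $\psi\in\mathcal N(\mathbf A^T)$, so that $\sum_r\varphi_r=0$. Since $S$ is always observed, truncation allows us to assume that the $\varphi_r$ have bounded support in $s$. Let $\bar\varphi_r$ be the $\mu_Y$-average of $\varphi_r$ over a fixed ball in $y$. By (C1), it is in $L_2(Q)$.

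The families $\bar\varphi_r$ and $\varphi_r-\bar\varphi_r$ each sum to zero. The second vanishes outside $\mathcal R_Y$, so it can also be truncated in $y$. Apply the Hoeffding decomposition in $z$, under $\mu_Z$, to both families. By (C1), all the components are in $L_2(Q)$. For each set of covariates, the corresponding components sum to zero over patterns that observe all their arguments. They therefore give a sum of functions of the form (3.3).

Finally, the densities $q+q_Z\kappa^T(g_\vartheta-g_\theta)$ form a submodel with parameter $\vartheta$ and score $\dot l_\theta^0=\dot g^T\tilde\kappa$. The efficient score is the projection of $\mathbf A\dot l_\theta^0$ on (3.2). If $\mathbf A^T\psi=h^T\epsilon$, then

$$E(\psi\, l_\theta^{*T})=E(h^T\epsilon\,\dot l_\theta^{0T})=E(h^T\dot g).$$

This gives the remaining assertions. ∎

### A.5. Proof of Theorem 3.2

Under assertion 1, $\mathbf U(\phi e_{i,\vartheta})$ has mean zero under $P$ for every bounded $\phi$. By (3.1) at $\vartheta$, this is (3.5).

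Now assume (3.5). For arrays in $L_1$, define

$$\ell(f)=\int h_f^T(g_\vartheta-g_\theta)\,q_Z\,d\mu_Z .$$

This functional has norm at most $C|\vartheta-\theta|$. By (3.5), it vanishes on every $\phi e_{i,\vartheta}$. Lemmas 3.1 and 3.2 then give

$$|\ell(f)|\le C|\vartheta-\theta|\,\|L_\vartheta f\|_1 .$$

By the Hahn–Banach theorem, $\ell(f)=\int v\,L_\vartheta f\,d\mu_Z$ for some $v$ with $\|v\|_\infty\le C|\vartheta-\theta|$.

Put $w=q_Z(g_\vartheta-g_\theta)-vg_\vartheta$, and take arrays with only one nonzero component. We find that $v$ integrates to zero over the covariates missing from any pattern. Likewise, $w$ integrates to zero over the covariates missing from any pattern in $\mathcal R_Y$. Define

$$q'=q-v\kappa_0+w^T\kappa .$$

By (C1), $|q'/q-1|\le C|\vartheta-\theta|$, so $q'$ is positive for $\vartheta$ near $\theta$. The properties of $v$ and $w$, together with $\int\kappa\,d\mu_Y=0$, show that $q'$ has the same marginal as $q$ on every pattern. Hence $q'$ is a density, and it induces $P$. By (A.4),

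$$\int(y-g_\vartheta)\,q'\,d\mu_S\,d\mu_Y=q_Z(g_\theta-g_\vartheta)+vg_\vartheta+w=0 .$$

Thus $q'$ satisfies (2.1) at $\vartheta$. ∎

### A.6. Proof of Theorem 3.3

By Theorem 3.1, the coordinates of $\Psi_\theta$ span a dense subspace of $\dot{\mathcal P}_\eta^\perp$. Also, $E\Psi_\vartheta=0$ is equivalent to (3.5). Since

$$E\,\mathbf U(\phi e_{i,\vartheta})=E\{\phi\,h_{i,\vartheta}^T(g_\theta-g_\vartheta)\},$$

equation (3.4) gives $\Gamma\equiv-E\dot\Psi_\theta=E(\Psi_\theta l_\theta^{*T})$. This map is injective when $I_\theta$ is nonsingular. In particular $\theta$ is an isolated root, as claimed after (C3).

The functions $\Psi_\vartheta$ are Lipschitz in $\vartheta$ with an integrable envelope, so the law of large numbers holds uniformly on $\Theta_0$. By (C3), $\tilde\theta$ is consistent. Since $\|\mathbb P_n\Psi_{\tilde\theta}\|\le\|\mathbb P_n\Psi_\theta\|=O_p(n^{-1/2})$, a Taylor expansion gives $\tilde\theta-\theta=O_p(n^{-1/2})$.

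Put $\Sigma=E\Psi_\theta\Psi_\theta^T$, $\rho_n=n^{-1/5}$ and $W_n=(\Sigma+\rho_n)^{-1}\Gamma$. By the fourth moment condition, $\hat\Sigma-\Sigma$ and $\hat\Gamma-\Gamma$ are $O_p(n^{-1/2})$ in operator norm. Hence

$$\|\hat W-W_n\|=O_p(n^{-1/2}\rho_n^{-2})=o_p(1),\qquad \|W_n\|=O(\rho_n^{-1}).$$

Define $T:\ell_2\to L_2(P)$ by $Tw=w^T\Psi_\theta$. Coordinatewise,

$$W_n^T\Psi_\theta=T(T^*T+\rho_n)^{-1}T^*l_\theta^* .$$

By the spectral theorem, this converges in $L_2(P)$ to the projection of $l_\theta^*$ on the closed range of $T$, which is $l_\theta^*$ itself. It follows that

$$\hat W^T\hat\Gamma\to_pI_\theta,\qquad \hat W^T\mathbb P_n\Psi_\theta=\mathbb P_nl_\theta^*+o_p(n^{-1/2}).$$

Substitute $\mathbb P_n\Psi_{\tilde\theta}=\mathbb P_n\Psi_\theta-\hat\Gamma(\tilde\theta-\theta)+O_p(n^{-1})$ into the definition of $\hat\theta$. The remainder contributes $O_p(n^{-1}\rho_n^{-1})=o_p(n^{-1/2})$, and the expansion follows. ∎
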